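# The Price of Accuracy in Decomposable Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries to the summands are needed to maximize $F=\sum_{i=1}^N f^i$, a sum of monotone submodular functions on $n$ elements, under a cardinality constraint $k\le n/\ln n$. For a $(1-1/e-\epsilon)$-approximation, the randomized query complexity is
$$\widetilde\Theta\Big(N+n\cdot\min\Big\{\sqrt N,\ \frac1\epsilon,\ k,\ \frac nk\Big\}\Big).$$
In particular, the ratio $1-1/e$ can require $\widetilde\Omega(n^{3/2})$ queries for a sum of $n$ functions, although $\widetilde O(n)$ queries suffice for one function.

Our main contribution is the lower bound, which allows arbitrary adaptive queries with exact answers. It also holds in the smoothed models introduced for the mini-batch greedy algorithm. In those models, the factor $\epsilon^{-2}$ multiplying $n$ can be improved to $\epsilon^{-1}$ and no further.

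## 1 Introduction

Many selection problems have diminishing returns: the more we have already chosen, the less a new item adds. Let $E$ be a ground set of size $n$, and write $F_S(x)=F(S+x)-F(S)$. The function $F$ is *monotone* and *submodular* if $F_S(x)\ge F_T(x)\ge0$ whenever $S\subseteq T\subseteq E$. We want to approximate $\mathrm{OPT}=\max_{|S|\le k}F(S)$.

**Decomposable submodular functions.** We assume that $F=\sum_{i=1}^Nf^i$, where each $f^i$ is monotone and submodular and $f^i(\emptyset)=0$. A query specifies an index $i$ and any set $S\subseteq E$, and returns $f^i(S)$.

**Example (Placing clinics).** A city will open clinics at $k$ of $n$ sites, and household $i$ values a set of sites according to $f^i$. A query is one question to one household. Evaluating a single plan exactly takes a census, so the city would rather rely on polls. How much polling does a nearly optimal guarantee require?

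**The mini-batch approach.** The greedy algorithm achieves $1-1/e$ with $O(Nnk)$ queries [NWF78]. Schwartzman [Sch24] estimates the marginals in each greedy step from a fresh batch of summands. With weighted batches, the ratio $1-1/e-\epsilon$ costs $O(Nn)+\widetilde O(k^2n^2/\epsilon^2)$ queries.

**Beyond worst-case analysis.** The same paper introduces two smoothed models. In both, singleton values lie in $[0,1]$ and $N=\Omega(\frac d\phi\log(nd))$. *Model 1* requires, for every $x$, that the values $f^i(x)$ be random variables of mean at least $\phi$, each depending on at most $d$ of the others. *Model 2* requires this for just one $x$. Uniform batches then cost $\widetilde O(k^2n/(\epsilon^2\phi))$ queries.

**Intuition.** Estimating a mean to accuracy $\epsilon$ takes $\epsilon^{-2}$ samples, so $n/\epsilon^2$ looks like a natural limit. However, suppose our solution already contains a $\Delta$ fraction of an optimal set. The remaining optimal elements then beat the marginal required by the greedy analysis by a factor of $1+\Delta$ on average. To find another $\Delta$ fraction, it is enough to examine about $\Delta n$ random elements to accuracy $\Delta$. This costs $\Delta n\cdot\min\{N,\Delta^{-2}\}$ queries. As $\Delta$ doubles from $\epsilon$ to $1$, the largest cost is $n\min\{\sqrt N,1/\epsilon\}$. We show that this cost is both achievable and necessary, until the factor multiplying $n$ reaches $\min\{k,n/k\}$.

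### 1.1 The query complexity

Throughout, $n$ is larger than an absolute constant, $L=\lceil\ln n\rceil$, and tildes hide powers of $L$. We allow $\epsilon=0$, with $1/0=\infty$.

**Theorem 1.** *Let $1\le k\le n/\ln n$ and $0\le\epsilon\le1/10$. The worst-case number of queries needed to find a $(1-1/e-\epsilon)$-approximation with probability $2/3$ is $\widetilde\Theta(N+n\min\{\sqrt N,1/\epsilon,k,n/k\})$.*

The main part is the following lower bound, proved in Section 2.

**Theorem 2.** *Let $m\ge4$ be an integer with $m^2\le N$ and $mL^{10}\le k\le n/(mL^{12})$. There is a distribution over instances on which every algorithm making at most $nm/L^{15}$ queries returns, with probability $1-o(1)$, a set of value less than $(1-\frac1e-\frac1{3m})\mathrm{OPT}$.*

Section 3 gives the matching algorithm.

**Theorem 3.** *For $1\le k\le n$ and $0\le\epsilon\le1/10$, a $(1-1/e-\epsilon)$-approximation can be found with probability $1-1/n$ using $\widetilde O(N+n\min\{\sqrt N,1/\epsilon,k,n/k\})$ queries.*

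Section 4 treats the smoothed models, and Appendix A assembles Theorem 1.

| | Worst case | Models 1 and 2 |
|---|---|---|
| Stochastic greedy [MBKVK15] | $O(Nn\log\frac1\epsilon)$ | same |
| Mini-batch greedy [Sch24] | $\widetilde O(Nn+k^2n^2/\epsilon^2)$ | $\widetilde O(k^2n/(\epsilon^2\phi))$ |
| Lower bound of [PR25] | $\widetilde\Omega(n)$ | |
| **Our upper bound** | $\widetilde O(N+n\min\{\sqrt N,\frac1\epsilon,k,\frac nk\})$ | $\widetilde O(n/\epsilon+k^2/(\epsilon^2\phi))$ |
| **Our lower bound** | $\widetilde\Omega(N+n\min\{\sqrt N,\frac1\epsilon,k,\frac nk\})$ | $\widetilde\Omega(n/\epsilon)$ |

*Table 1: Total queries, including preprocessing. Theorems 1 and 12 give the parameter ranges. The ratio of stochastic greedy holds in expectation. Combining it with mini-batch greedy saves a factor $\widetilde\Theta(k)$ outside preprocessing [Sch24].*

### 1.2 Related work

**Lower bounds.** Peng and Rubinstein [PR25] prove a randomized $\widetilde\Omega(n)$ bound for one function. Jiang et al. [JCZYC26] prove that deterministic algorithms need $\Omega(n^{4/3})$ queries to reach $1-1/e$ for one function. For a single function, stochastic greedy reaches that ratio in expectation with $O(n\log(2k))$ queries. To our knowledge, no randomized lower bound polynomially larger than $N+n$ was known for any ratio at most $1-1/e$.

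**Sparsifiers.** Rafiey and Yoshida [RY22] initiated the sparsification of decomposable functions. Sparsifiers with $\widetilde O(n/\epsilon^2)$ summands exist in the monotone case [KPS24]; see [BCCHZ26] for the general case. Our lower bound applies to the combined cost of building a sparsifier and optimizing it.

**Techniques.** Hiding a good set behind symmetric answers goes back to [NW78]; see [LLV20] for the exponential form we use. Planting with a negative spike appears in [BKW20], and truncated likelihood ratios for adaptive queries appear in [SER18]. Lemma 4 is a Gaussian relative of the distributed detection bounds in [BGMNW16, PR25]. Lemma 8 uses the spread lemma and the standard passage to a maximal non-spread set [ALWZ21, FKNP21]. Estimate (4) is in the style of [RV07].

The algorithm uses decreasing thresholds [BV14], group testing, and random thresholds as in precision sampling [AKO11]. The additional slack of order $k/n$ above $1-1/e$ is known from [FNS11].

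## 2 Analysis of the hard instance

Each summand gives the elements noisy weights. A random set $B$ has weights that are larger on average by about a $1/m$ fraction, and $B$ contains a hidden $k$-set $K$ on which the summands are almost additive. An algorithm must find either many elements of $B$ or a noticeable part of $K$.

There is an obstacle. With independent noise, the weight of $K$ in a summand fluctuates by about a $1/\sqrt k$ fraction. When $k\ll m^2$, this costs $K$ more than its advantage. We therefore make the noise cancel on $K$. Every summand then leaks a linear equation about $K$, and most of the proof shows that these equations cannot be exploited.

**Measurement strategies.** Consider $m^2$ random *rows* $\xi_1,\dots,\xi_{m^2}\in\mathbb R^E$. In each step, a deterministic adaptive *strategy* chooses a row $i$ and a vector $a$, and learns $\langle a,\xi_i\rangle$. The vector $a$ is either zero or a unit vector orthogonal to those already used in row $i$. By Gram–Schmidt, one step simulates any linear measurement of one row.

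The *load* of an element $x$ is $\lambda_x=\sum a(x)^2$, summed over all steps. After $Q$ steps, $\lambda_x\le m^2$ and $\sum_x\lambda_x\le Q$.

We first show that $B$ is hard to find.

**Lemma 4.** *Let $m\ge1$, and let $B$ contain each element independently with probability $\pi\le1/2$. Given $B$, let the rows be independent $\mathcal N(\frac Lm\mathbf 1_B,I)$. If a strategy takes $Q$ steps and outputs a set $S$ with $|S|\le k$, then*
$$\mathbb E\Big[|S\cap B|+m^{-2}\sum_{x\in B}\lambda_x\Big]=O\big(\pi(QL^3/m^2+k)\big).$$

*Proof.* Put $\beta=L/m$, $\theta=m^2/L^3$ and $\psi_x=\min\{1,\lambda_x/\theta+\mathbf 1[x\in S]\}$. The quantity inside the expectation is at most $2\sum_{x\in B}\psi_x$.

Fix $x$ and $B\setminus\{x\}$. Halt the strategy just before any step that would raise the load of $x$ above $\theta$. The halted transcript determines $\psi_x$. Its likelihood ratio, for $x\in B$ against $x\notin B$, is $\exp(\beta\Gamma-\beta^2V/2)$. Here $V=\sum a(x)^2\le\theta$, and $\Gamma$ is the sum of $a(x)$ times the answers, centered as under $x\notin B$.

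When $x\notin B$, each centered answer to a unit vector is conditionally standard Gaussian. Thus $\mathbb E\exp(L\beta\Gamma-L^2\beta^2V/2)=1$, and the $L$-th moment of the likelihood ratio is at most $\exp(L^2\beta^2\theta/2)=e^{L/2}$. Hölder's inequality gives
$$\mathbb E[\psi_x\mid x\in B]\le\sqrt e\;\mathbb E[\psi_x\mid x\notin B]^{1-1/L}\le5\big(\mathbb E[\psi_x\mid x\notin B]+1/n\big),$$
where we used $s^{1-1/L}\le e\max\{s,e^{-L}\}$. Average over $B\setminus\{x\}$ and sum over $x$. Since $\sum_x\psi_x\le Q/\theta+k$, we get $\mathbb E\sum_{x\in B}\psi_x\le5\pi(2Q/\theta+2k+1)$. ∎

**Cancelling the noise.** Now fix $B$, and assume
$$b:=|B|\ge kmL^{10},\qquad k\ge mL^{10}.\tag{1}$$
In particular $m^2\le n$. For a $k$-set $K\subseteq B$, let $u_K=\sqrt{(1-n^{-2})/k}\;\mathbf 1_K$. We compare two distributions:

- Under $\mathbb P_0$, the rows are independent $\mathcal N(0,I)$.
- Under $\mathbb P$, the set $K$ is uniform, and given $K$ the rows are independent $\mathcal N(0,I-u_Ku_K^\top)$.

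**Lemma 5.** *Assume (1). Consider a strategy that takes at most $n^2$ steps and always satisfies $\sum_{x\in B}\lambda_x\le km^2$. Before each step, it may name a set $T$ of size at most $kL^2$. Then:*

1. *With $\mathbb P$-probability $1-o(1)$, every named set has $|T\cap K|\le k/(mL)$.*
2. *Every event $\mathcal E$ determined by the transcript satisfies $\mathbb P(\mathcal E)\le2\sqrt{\mathbb P_0(\mathcal E)}+o(1)$.*

*The $o(1)$ terms depend only on $n$.*

We prepare for the proof with some notation and two lemmas. Call a row *heavy* once its measurement vectors have put more than $km$ total load on $B$, and *light* before that. At most $m$ rows become heavy. We enlarge the transcript so that the step making a row heavy reveals the entire row. At a fixed time, let $\Pi_i$ be the projection onto the revealed subspace of row $i$.

Write $\varphi_C$ for the density of $\mathcal N(0,C)$. Given $k$-sets $K_1,\dots,K_p$, let $U$ have columns $u_j=u_{K_j}$, and let $G=U^\top U+n^{-2}I$. The diagonal entries of $G$ equal $1$. Define
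$$M(K_1,\dots,K_p)=\prod_i\frac{\varphi_{G-U^\top\Pi_iU}(U^\top\Pi_i\xi_i)}{\varphi_G(0)}.$$
Under $\mathbb P_0$, given the transcript, the unrevealed parts of the rows are independent standard Gaussians on their subspaces. By Gaussian convolution, $M$ is the conditional expectation of $\prod_i\varphi_{n^{-2}I}(U^\top\xi_i)/\varphi_G(0)$, and this product has mean $1$. Hence $\mathbb E_0M=1$.

For $p=1$, that product is the density of the rows under $\mathbb P(\cdot\mid K)$ relative to $\mathbb P_0$. The likelihood ratio of the transcript is therefore
$$\ell(K):=M(K)=\prod_i(1-t_i)^{-1/2}\exp\Big(-\frac{z_i^2}{2(1-t_i)}\Big),$$
where $t_i=\|\Pi_iu_K\|^2$ and $z_i=\langle u_K,\Pi_i\xi_i\rangle$. Call $K$ *calm* if
$$t_i+z_i^2\le L^{-2}\ \text{ for every light }i,\qquad\text{and}\qquad\sum_{i\text{ light}}(t_i+z_i^2)\le m.$$
For $R\subseteq B$ with $|R|\le k$, let $Z_R$ be the average of $\ell(K)\mathbf 1[K\text{ calm}]$ over the $k$-sets with $R\subseteq K\subseteq B$. The next lemma says that a transcript is unlikely to favor any $R$ by more than a constant factor per element.

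**Lemma 6.** *At every fixed time, $\mathbb E_0Z_R^L\le2e^{|R|}$.*

*Proof.* For $k$-sets $K_1,\dots,K_L$, put $\omega=\sum_{j<j'}\langle u_j,u_{j'}\rangle$. Let $\widetilde M=M(K_1,\dots,K_L)$ if $\omega\le1/4$, and $\widetilde M=1$ otherwise. In both cases $\mathbb E_0\widetilde M=1$. Write $y_i(K)=z_i/(1-t_i)$, so that $\sum_{i\text{ light}}y_i(K)^2\le2m$ for calm $K$. Set
$$X=\sum_{j<j'}\ \sum_{i\text{ light}}y_i(K_j)\,y_i(K_{j'})\,\langle u_j,\Pi_iu_{j'}\rangle.$$
We claim that if all the $K_j$ are calm, then
$$\sum_j\ln\ell(K_j)\le\ln\widetilde M+X+O(mL^2)\,\omega.\tag{2}$$

**$\omega>1/4$:** A calm set has $\ln\ell(K)\le m+m\ln n$. Also, $|X|\le mL^2$ by Cauchy–Schwarz. So (2) holds.

**$\omega\le1/4$:** Write $G=I+\Omega$. The matrix $\Omega$ has zero diagonal, nonnegative entries summing to $2\omega$, and operator norm at most $1/4$. We compare the two sides of (2) row by row.

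A heavy row has $\Pi_i=I$. Its contribution to $\sum_j\ln\ell(K_j)-\ln M$ is $-\frac12\ln\det G\le\frac12\|\Omega\|_F^2\le\omega$.

For a light row, let $H=U^\top\Pi_iU$, let $D$ be the diagonal part of $H$, and let $z=U^\top\Pi_i\xi_i$. Calmness gives $\operatorname{tr}H+\|z\|^2\le1/L$. Define
$$h(C)=-\tfrac12\ln\det C-\tfrac12z^\top C^{-1}z.$$
The row contributes $h(I-D)$ to the left side of (2), and $h(G-H)+\frac12\ln\det G$ to $\ln M$.

The function $h$ is convex on $\{C\succeq I/2\}$. Indeed, for symmetric $A$ and $\bar A=C^{-1/2}AC^{-1/2}$, its second derivative in direction $A$ is
$$\tfrac12\|\bar A\|_F^2-\|\bar AC^{-1/2}z\|^2\ge(\tfrac12-2\|z\|^2)\|\bar A\|_F^2\ge0.$$
Its gradient is $\frac12(C^{-1}zz^\top C^{-1}-C^{-1})$. Since $H-D$ has zero diagonal, the tangent inequality at $I-D$ reads
$$h(I-D)\le h(I-H)+\sum_{j<j'}y_i(K_j)y_i(K_{j'})H_{jj'}.$$
The last sum is this row's contribution to $X$.

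Next, let $C=I+s\Omega-H$ for $s\in[0,1]$, so that $C\succeq I/2$. The derivative in $s$ of $h(C)+\frac12\ln\det(I+s\Omega)$ is
$$\tfrac12\operatorname{tr}\Big[\Omega\big((C+H)^{-1}-C^{-1}+C^{-1}zz^\top C^{-1}\big)\Big].$$
The matrix multiplying $\Omega$ has operator norm at most $4(\operatorname{tr}H+\|z\|^2)$. Integrating over $s$ gives
$$h(I-H)\le h(G-H)+\tfrac12\ln\det G+4\omega(\operatorname{tr}H+\|z\|^2).$$
These errors sum to at most $4mL\omega$ over the light rows, and the heavy rows add at most $m\omega$. This proves (2).

Now fix a transcript with $Z_R>0$. Let $\nu$ be the distribution on calm sets $K\supseteq R$ proportional to $\ell(K)$. For independent $K,K'\sim\nu$,
$$\mathbb E\big[y_i(K)y_i(K')\langle u_K,\Pi_iu_{K'}\rangle\big]=\|\Pi_i\mathbb E[y_iu_K]\|^2\le\|\mathbb E[y_iu_K]\|^2=\mathbb E\big[y_i(K)y_i(K')\langle u_K,u_{K'}\rangle\big].$$
Sum over the light rows, using $\langle u_K,u_{K'}\rangle\ge0$ and $\sum_{i\text{ light}}y_i(K)y_i(K')\le2m$. We get $\mathbb E_{\nu^{\otimes L}}[2m\omega-X]\ge0$.

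Let $\mathbb E_R$ denote expectation over independent uniform $k$-sets $K_1,\dots,K_L\subseteq B$ containing $R$. By (2) and Jensen's inequality,
$$\mathbb E_R\big[\widetilde Me^{mL^3\omega}\big]\ge Z_R^L\;\mathbb E_{\nu^{\otimes L}}e^{2m\omega-X}\ge Z_R^L.$$
The outer inequality is trivial when $Z_R=0$. Averaging over the transcript yields
$$\mathbb E_0Z_R^L\le\mathbb E_Re^{mL^3\omega}.\tag{3}$$

Finally, let $J_j$ count the elements of $K_j\setminus R$ that lie in an earlier set. Then $k\omega\le L^2|R|+L\sum_jJ_j$. Given the earlier sets, $J_j$ is hypergeometric with mean at most $2Lk^2/b$. A hypergeometric variable satisfies $\mathbb Ee^{\kappa J}\le e^{2\kappa\mathbb EJ}$ for $0\le\kappa\le1$, by Hoeffding's comparison with the binomial. Taking $\kappa=mL^4/k$, the right side of (3) is at most
$$\exp\big(mL^5|R|/k+4mkL^6/b\big)\le2e^{|R|}.\qquad∎$$

To use these moments we need the spread lemma. A random set $K$ is *$q$-spread* if $\Pr(R\subseteq K)\le q^{|R|}$ for every $R$.

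**Theorem 7 (Spread lemma [FKNP21]).** *There is an absolute constant $C_0$ such that the following holds for $k\ge2$. Let $\nu$ be a $q$-spread distribution on subsets of $B$ of size at most $k$. Let $W$ contain each element of $B$ independently with probability $\delta$, where $C_0q\ln k\le\delta\le1$. Then $W$ contains a set from the support of $\nu$ with probability at least $1/2$.*

From now on $\delta=kL^2/b$, and $W$ is this random set, independent of the transcript. The next lemma transfers bounds from $W$ to the hidden set.

**Lemma 8.** *Fix a time, and let $\Phi:2^B\to\mathbb R_{\ge0}$ be a monotone subadditive function determined by the transcript so far. Then*
$$\mathbb P\Big(K\text{ is calm and }\ \Phi(K)>3\,\mathbb E_W\Phi(W)+\max_{|R|\le L^2}\Phi(R)\Big)\le3e^{-L^2}.$$

*Proof.* Let $Y=\max_RZ_Re^{-2|R|}$. Lemma 6 gives $\mathbb E_0Y^L\le2(1+e^{1-2L})^n\le3$, so $\mathbb E_0Y\le3$.

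Fix a transcript, and call $K$ *bad* if it satisfies the event in the lemma. Let $w$ be the average of $\ell(K)\mathbf 1[K\text{ bad}]$ over all $k$-sets in $B$. The probability we want is $\mathbb E_0w$, so it suffices to prove $w\le Ye^{-L^2}$.

Suppose $w>0$, and let $\nu$ be the distribution on bad sets proportional to $\ell$. For every $R$ of size at most $k$,
$$\nu(R\subseteq K)\le(k/b)^{|R|}Z_R/w\le(Y/w)(e^2k/b)^{|R|}.$$
Put $q=e^3k/b$. Choose an inclusion-maximal $R_0$ with $\nu(R_0\subseteq K)\ge q^{|R_0|}$; one exists because the empty set qualifies. The display gives $e^{|R_0|}\le Y/w$. By maximality, the law of $K\setminus R_0$ given $R_0\subseteq K$ is $q$-spread.

By Theorem 7, $W\cup R_0$ contains a bad set with probability at least $1/2$. By Markov's inequality, $\Phi(W)\le3\mathbb E_W\Phi(W)$ with probability at least $2/3$. Some $W$ has both properties, so some bad $K$ has $\Phi(K)\le3\mathbb E_W\Phi(W)+\Phi(R_0)$. This forces $|R_0|>L^2$, and hence $w\le Ye^{-L^2}$. ∎

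**Proof of Lemma 5.** We show that $K$ stays calm with probability $1-o(1)$.

First we bound $z_i$ in terms of $t_i$. Fix $K$, a row $i$ and a time. Suppose for the moment that row $i$ is standard Gaussian, with the other rows unchanged. Then $\exp(sz_i-s^2t_i/2)$ is a martingale for every $s$. Averaging over $s\sim\mathcal N(0,n^2)$ gives
$$\mathbb E\Big[(1+n^2t_i)^{-1/2}\exp\Big(\frac{z_i^2}{2(t_i+n^{-2})}\Big)\Big]=1.$$
So the inequality $z_i^2\le L^2(t_i+n^{-2})$ fails with probability at most $2ne^{-L^2/2}$. The true law of row $i$ has density at most $n$ relative to the standard Gaussian. By a union bound, the inequality holds for all rows at all times with $\mathbb P$-probability $1-o(1)$.

Next we bound $t_i$. For a matrix $A$ with columns $(A_x)_{x\in B}$, let $\Phi(K)=\max_{R\subseteq K}\|A\mathbf 1_R\|$. This function is monotone and subadditive. It is at most $L\|A\|$ on sets of size at most $L^2$. Moreover,
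$$\mathbb E_W\Phi(W)\le\mathbb E_W\sup_{\|v\|\le1}\sum_{x\in W}|\langle v,A_x\rangle|\le\delta\sqrt b\,\|A\|+2\sqrt\delta\,\|A\|_F.\tag{4}$$
To see the last inequality, note that for each $v$ the sum has mean at most $\delta\sqrt b\|A\|$. By symmetrization and Rademacher contraction, the expected supremum of the centered sum is at most $2\mathbb E\|\sum_{x\in W}\sigma_xA_x\|\le2\sqrt\delta\|A\|_F$, where the $\sigma_x$ are independent signs.

Suppose $A$ is determined by the current transcript. By Lemma 8, (4) and (1), outside an event of probability $3e^{-L^2}$, a calm $K$ satisfies
$$\frac{\|A\mathbf 1_K\|^2}k=O\Big(\frac{\delta^2b+L^2}k\|A\|^2+\frac\delta k\|A\|_F^2\Big)=O(L^{-6})\Big(\frac{\|A\|^2}m+\frac{\|A\|_F^2}{km}\Big).\tag{5}$$

The current transcript determines the projections, and the set of light rows, after the *next* step. Apply (5) to each of these light projections, restricted to the columns in $B$. Here $\|A\|\le1$ and $\|A\|_F^2\le km$, so $t_i=O(L^{-6})$ after the next step. Apply it also to the matrix obtained by stacking all of them. Now $\|A\|^2\le m^2$ and $\|A\|_F^2\le km^2$, so $\sum_{i\text{ light}}t_i=O(mL^{-6})$.

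Together with the bound on $z_i$, this shows that $K$ is calm after the next step. It is calm initially, so a union bound shows that it is always calm with probability $1-o(1)$.

For item 1, apply Lemma 8 to $\Phi(K)=|T\cap K|$ for each named set. The threshold is at most $3\delta kL^2+L^2\le k/(mL)$. For item 2, use Cauchy–Schwarz and Lemma 6 at the final time:
$$\mathbb P(\mathcal E,\ K\text{ calm})=\mathbb E_0[Z_\emptyset\mathbf 1_{\mathcal E}]\le2\sqrt{\mathbb P_0(\mathcal E)}.\qquad∎$$

We can now build the submodular instance.

**Proof of Theorem 2.** Let $B$ contain each element independently with probability $\pi=2kmL^{10}/n\le2L^{-2}$. Then (1) holds with probability $1-o(1)$; if it fails, use any instance. Choose a uniform $k$-set $K\subseteq B$ and independent rows
$$\xi_i\sim\mathcal N\big(\tfrac Lm\mathbf 1_B,\ I-u_Ku_K^\top\big),\qquad i=1,\dots,m^2.$$
Let $w_i(x)$ be $\frac1k(1-\frac1m+\frac{\xi_i(x)}L)$, clipped to $[\frac1{2k},\frac2k]$, and extend $w_i$ additively to sets.

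Put $\rho=2/(mL)$. Let $g(s)=e^{-s}$ for $s\le\rho$, and $g(s)=e^{-\rho}\max\{0,1+\rho-s\}$ for $s>\rho$. Define
$$f^i(S)=\min\big\{1-\tfrac1n,\ 1-g(w_i(S\cap K))\,e^{-w_i(S\setminus K)}\big\}.$$
The other $N-m^2$ summands are zero. Both $g(s)$ and $e^{-s}$ are nonnegative, nonincreasing and convex. So the second expression in the minimum has nonnegative marginals that do not increase as $S$ grows. Truncation at a constant preserves this, and $f^i$ is monotone and submodular.

Before clipping, each $kw_i(x)$ has standard deviation at most $1/L$. Each $w_i(K)$ has mean $1$ and standard deviation at most $1/(nL)$. By Gaussian tail bounds, with probability $1-o(1)$ no weight is clipped, every $w_i(K)$ is at least $1-1/n$, and
$$\frac k{m^2}\sum_iw_i(x)\le1-\frac{\mathbf 1[x\notin B]}m+\frac2{m\sqrt L}\qquad\text{for all }x.\tag{6}$$
In this event, $\mathrm{OPT}\ge F(K)\ge m^2(1-\rho-1/n)=m^2(1-o(1/m))$.

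By fixing its random bits, we may assume that the algorithm is deterministic. Run it with the surrogate answers
$$\bar f^i(T)=\min\{1-1/n,\ 1-e^{-w_i(T)}\},$$
computed from unclipped weights. Each answer is a function of one linear measurement, so this run is a strategy. Let $S$ be its output. Let $\mathcal E$ be the event that $|S\cap B|>k/L$ or $\sum_{x\in B}\lambda_x>km^2$.

If the rows had covariance $I$, the bound in Lemma 4 would be $O(k/L^2)$. By Markov's inequality, $\mathcal E$ would then have probability $O(1/L)$.

For each fixed $B$, subtract the known mean from the rows, and halt the strategy just before its load on $B$ exceeds $km^2$. The halted transcript determines $\mathcal E$. Let the strategy name each query of size at most $kL^2$, and name its output in a final empty step. Apply Lemma 5 and average over $B$, using concavity of the square root. Under the true distribution, with probability $1-o(1)$, the event $\mathcal E$ does not occur and every named set meets $K$ in at most $k/(mL)$ elements.

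On these events, all surrogate answers are correct. A named set $T$ has $w_i(T\cap K)\le\rho$, so $f^i(T)=\bar f^i(T)$. A set of size more than $kL^2$ has $w_i(T\setminus K)\ge\ln n$, so both values are $1-1/n$. Thus the real run also returns $S$, and $f^i(S)=\bar f^i(S)$ for all $i$.

By (6) and $|S\cap B|\le k/L$, the average of $w_i(S)$ over the rows is at most $1-(1-o(1))/m$. Concavity of $1-e^{-s}$ gives
$$\frac{F(S)}{m^2}\le1-\frac1e-\frac{1-o(1)}{em}.$$
Dividing by $\mathrm{OPT}/m^2\ge1-o(1/m)$ and using $e<3$ completes the proof. ∎

## 3 Analysis of the matching algorithm

The algorithm uses a separate batch for each marginal that it estimates. We first show how to draw these batches without reading all $Nn$ singleton values.

We use the following standard Chernoff bound. If $X$ is a sum of independent variables in $[0,c]$, $\mu\ge\mathbb EX$ and $0<\alpha\le1$, then
$$\Pr(|X-\mathbb EX|\ge\alpha\mu)\le2\exp(-\alpha^2\mu/(3c)).$$

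**Lemma 9.** *Suppose $F_{S_0}(x)\le\mu$ for all $x$. Given $\alpha\in(0,1]$ and a list $x_1,\dots,x_J$ with $J\le n^2$, we can draw independent batches $I_1,\dots,I_J\subseteq[N]$ with the following properties.*

1. *For any $S\supseteq S_0$ chosen independently of $I_j$, the batch $I_j$ estimates $F_S(x_j)$ within $\alpha\mu$, except with probability $2e^{-L^2/3}$.*
2. *Drawing the batches and using each once takes $\widetilde O(N+J\min\{N,\alpha^{-2}\})$ queries in expectation.*

*Proof.* If $N\le\alpha^{-2}$, use every summand. Otherwise, let $c=\alpha^2\mu/L^2$ and $g_i(T)=f^i(S_0\cup T)-f^i(S_0)$. Draw independent thresholds $\theta_{ij}$ uniformly from $(0,c]$, and set
$$I_j=\{i:g_i(x_j)\ge\theta_{ij}\}.$$
Index $i$ belongs to $I_j$ with probability $p_{ij}=\min\{1,g_i(x_j)/c\}$. Since $0\le f^i_S(x_j)\le g_i(x_j)$, the estimate $\sum_{i\in I_j}f^i_S(x_j)/p_{ij}$ is unbiased, and its nonconstant terms lie in $[0,c]$. The Chernoff bound gives item 1. Also, $\mathbb E|I_j|\le\mu/c=L^2/\alpha^2$.

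It remains to find the batches. Fix $i$. Group the indices $j$ by the interval $(\sigma,2\sigma]$ containing $\theta_{ij}$, where $\sigma=c/2,c/4,\dots$. In expectation, $O(L)$ groups are nonempty. Put a balanced binary tree on each group. Starting at the root, query $g_i$ on the set of elements below the current node, and visit its children only if the answer is at least $\sigma$. By monotonicity, this reaches every leaf $j$ with $i\in I_j$ and reveals $g_i(x_j)$.

By subadditivity, the number of nodes at a given depth that pass the test, over all groups, is at most $\sum_j\min\{1,2g_i(x_j)/\theta_{ij}\}$. Splitting at $\theta_{ij}=c/n^2$ shows that each term has expectation at most $n^{-2}+4Lg_i(x_j)/c$. So index $i$ costs $O(L+L^2\sum_jg_i(x_j)/c)$ expected queries. Summing over $i$ gives $O(NL+JL^4/\alpha^2)$. ∎

Set
$$\gamma=\frac1{8k}+\frac k{80nL^3},\qquad\eta=\frac{\epsilon+\gamma}2.$$
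Then $\eta k\ge1/16$ and $1/\eta=\widetilde O(\min\{1/\epsilon,k,n/k\})$. A *scale* is a number $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\eta/4$.

**Algorithm 1 (Greedy with random accuracy).** The input is a guess $v$ for $\mathrm{OPT}$. Let $\tau=v/k$.

1. Set $S=\emptyset$ and $\mu=F(E)$. While $\mu>4\tau$:
   - Draw one batch per element by Lemma 9, with $S_0=S$ and error $\mu/8$.
   - Scan $E$, adding each element whose estimated current marginal is at least $3\mu/8$.
   - Halve $\mu$.
2. Set $r=v-F(S)$. Draw $nL^2$ independent *trials*. A trial picks a uniform $x\in E$, and picks scale $\Delta$ with probability $\Delta/2$. With the remaining probability it is idle.
3. For each scale $\Delta$, draw batches for its trials by Lemma 9, with $S_0=S$, bound $4\tau$ and error $\Delta\tau/20$.
4. Process the trials in order. For a trial $(x,\Delta)$, let $\hat\mu$ be the estimate of $F_S(x)$ plus $\Delta\tau/20$. If $\hat\mu\ge r/k+\Delta\tau$, add $x$ to $S$ and subtract $\hat\mu$ from $r$.

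The algorithm *finishes*, and returns $S$, as soon as $|S|=k$ or $r<v/10$. It also returns $S$ if the trials run out.

**Lemma 10.** *If $F(E)/(4n)\le v\le\mathrm{OPT}/(1+\eta)$, then with probability at least $3/4$ Algorithm 1 returns a set of value at least $(1-1/e+\gamma)v$ within $\widetilde O(N+n\min\{\sqrt N,1/\eta\})$ queries.*

*Proof.* Each batch is used once, on a set $S$ that is independent of it. So with probability $1-o(1)$ all estimates are within their stated errors. We analyze the run up to the first inaccurate estimate.

In Step 1, an added element has marginal at least $\mu/4>\tau$, and a rejected element has marginal at most $\mu/2$. Thus $\mu$ remains a valid bound, and after Step 1 all marginals are at most $4\tau$. In Step 4,
$$F_S(x)\le\hat\mu\le F_S(x)+\Delta\tau/10,$$
so $r\le v-F(S)$ throughout.

**The algorithm finishes.** Let $S^*$ be an optimal set of size $k$, and put $y_x=(F_S(x)-r/k)/\tau\le4$. Before the algorithm finishes, submodularity gives
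$$\sum_{x\in S^*\setminus S}y_x\ge\frac{\mathrm{OPT}-F(S)-r+|S\cap S^*|\,r/k}\tau\ge\eta k+\frac{|S\cap S^*|}{10}.$$
The terms with $y_x\ge\eta/2$ therefore sum to at least $(1+|S\cap S^*|)/32$. For each such $x$ there is a scale $\Delta\in[y_x/4,y_x]$, and an accurate trial $(x,\Delta)$ adds $x$.

Hence the next trial adds an element of $S^*$, or is inaccurate, with probability at least $(1+|S\cap S^*|)/(256n)$. The expected number of trials before finishing or making an error is at most $256n\sum_{j=1}^k1/j=O(nL)$. By Markov's inequality, the algorithm finishes with probability $1-o(1)$.

**The value is large.** If the algorithm finishes in Step 1, then $F(S)\ge v$. Each element added in Step 4 has marginal at least $0.9\hat\mu$. So if the algorithm finishes with $r<v/10$, then $F(S)\ge0.81v$. Both bounds suffice.

Otherwise it finishes in Step 4 with $|S|=k$. Suppose Step 1 added $k_0$ elements. The initial value of $r$ satisfies
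$$v/10\le r\le v(1-k_0/k)\le v(1-1/k)^{k_0},$$
so Step 4 adds at least $k/10$ elements. Let $\Sigma$ be the sum of their scales. Each addition replaces $r$ by at most $(1-1/k)r-\Delta\tau$. Since $(1-1/k)^{k-1}\ge1/e$, the final $r$ is at most $v(1-1/k)^k-\Sigma\tau/e$. Consequently,
$$F(S)\ge v-r-\frac{\Sigma\tau}{10}\ge\Big(1-\frac1e+\frac1{8k}\Big)v+\frac{\Sigma\tau}4,$$
where we used $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(8k)$.

Let $\Delta_0=k/(nL^3)$. The expected number of trials of scale at most $\Delta_0$ is at most $k/L$. With probability $1-o(1)$ there are at most $k/20$ of them. Then $\Sigma\ge k\Delta_0/20$, so $\Sigma\tau/4\ge v\Delta_0/80$, as required.

**The cost is small.** Step 1 has $O(L)$ rounds, each of expected cost $\widetilde O(N+n)$. There are $O(L)$ scales. Scale $\Delta$ has expected cost
$$\widetilde O(N+n\Delta\min\{N,\Delta^{-2}\})=\widetilde O(N+n\min\{\sqrt N,1/\eta\}).$$
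Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** Assume $F(E)>0$, and note that $F(E)/n\le\mathrm{OPT}\le F(E)$. Consider the guesses $F(E)(1+\eta)^{-j}$ for $j\ge0$, down to the first one below $F(E)/(2n)$.

To test a guess $v$, run Algorithm 1 independently $2L$ times, cutting each run off at the budget of Lemma 10. Evaluate the outputs exactly. The guess *succeeds* if some output has value at least $(1-1/e+\gamma)v$.

Binary search tests $O(L)$ guesses. With probability at least $1-1/n$, every tested guess $v\le\mathrm{OPT}/(1+\eta)$ succeeds. The search then finds a successful guess that is either the largest guess or lies immediately below a failed one. It satisfies $v\ge\mathrm{OPT}/(1+\eta)^2$. The resulting ratio is at least
$$(1-1/e+\gamma)(1-2\eta)\ge1-1/e+\gamma-2\eta=1-1/e-\epsilon.\qquad∎$$

## 4 Smoothed analysis

Smoothing removes the need to look at every summand, but the cost $n/\epsilon$ remains.

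Under either model, $\mathrm{OPT}\ge\phi N/2$ with high probability [Sch24, Section 4]. The upper bound needs only this fact.

**Lemma 11.** *Suppose all singleton values lie in $[0,1]$ and $\mathrm{OPT}\ge\phi N/2$. Sample $N'=O(k^2L/(\epsilon^2\phi))$ summands uniformly with replacement, with a large enough constant, and scale their sum by $N/N'$. With probability $1-1/n$, the result is within $\epsilon\,\mathrm{OPT}/4$ of $F$ on every feasible set.*

*Proof.* A feasible set has $f^i(S)\le k$. Apply the Chernoff bound with $c=k$, $\mu=N'\,\mathrm{OPT}/N$ and $\alpha=\epsilon/4$. One set fails with probability at most $2\exp(-\epsilon^2\phi N'/(96k))$. Take a union bound over at most $(n+1)^k$ sets. ∎

**Theorem 12.** *For $0<\epsilon\le1/10$, the following hold for finding a $(1-1/e-\epsilon)$-approximation with probability $2/3$.*

1. *Under Model 2, and hence Model 1, $\widetilde O(n/\epsilon+k^2/(\epsilon^2\phi))$ queries suffice.*
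2. *If $L\le1/\epsilon\le\min\{k,n/k\}/L^{12}$, then $\widetilde\Omega(n/\epsilon)$ queries are necessary. This holds already under Model 1, with $\phi=1/5$ and $\Theta(\epsilon^{-2})$ independent, identically distributed summands.*

*Proof.* For item 1, apply Theorem 3 with accuracy $\epsilon/2$ to the sample from Lemma 11. The ratio is at least $(1-1/e-\epsilon/2)(1-\epsilon/4)-\epsilon/4\ge1-1/e-\epsilon$.

For item 2, take the instance of Theorem 2 with $m=\lfloor1/(3\epsilon)\rfloor$ and $N=m^2=\Omega(L^2)$. Every weight is at most $2/k\le\rho$, so $f^i(x)=1-e^{-w_i(x)}\in[\frac2{5k},\frac2k]$. Multiplying all summands by $k/2$ puts every singleton value in $[1/5,1]$. For fixed $B$ and $K$, the summands are independent and identically distributed, so they satisfy Model 1. By averaging, each algorithm making at most $nm/L^{15}$ queries fails with probability $1-o(1)$ for some fixed $B$ and $K$. ∎

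**Discussion.** In the range of item 2, with $\phi=1/5$ and $k^2\le\epsilon n$, the smoothed complexity is $\widetilde\Theta(n/\epsilon)$. This is a factor $k^2/\epsilon$ below the bound for uniform mini-batch greedy. Our results are asymptotic, and we have not optimized the powers of $\log n$. The algorithm queries infeasible sets when it draws batches. We leave open the exact complexity with only feasible queries, and under $p$-system constraints.

## A Missing proofs

**Proof of Theorem 1.** The upper bound is Theorem 3. For the lower bound, let $m^*=\min\{\sqrt N,1/\epsilon,k,n/k\}$. If $m^*\ge4L^{12}$, then Theorem 2 with $m=\lfloor m^*/L^{12}\rfloor$ gives $\widetilde\Omega(nm^*)$. It remains to prove $\widetilde\Omega(n)$, which covers smaller $m^*$, and $\Omega(N)$.

The first bound is due to [PR25], and we include a short proof for our parameter range. Use Lemma 4 with $m=1$, $\pi=100k/n$ and $Q\le n/L^4$. Let $f^1$ be additive with weights $\max\{0,1+\xi_1(x)/L\}$, and let the other summands be zero. With probability $1-o(1)$, the weights are $2\pm o(1)$ on $B$ and $1\pm o(1)$ elsewhere. In that event the answers agree with linear measurements of $\xi_1$.

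The corresponding strategy has $\mathbb E|S\cap B|=O(k/L+k^2/n)=o(k)$. Meanwhile, $|B|\ge k$ with probability at least $0.99$. So with probability at least $0.99-o(1)$, the ratio is at most $1/2+o(1)<1-1/e-1/10$.

For the second bound, choose a uniform index $i^*$ and a uniform $k$-set $K$. Let $f^{i^*}(S)=|S\cap K|$, and let the other summands be zero. Fix a deterministic algorithm making at most $N/4$ queries, and consider its run when every answer is zero. With probability at least $3/4$, this run does not query $i^*$ and so coincides with the real run. Its output is independent of $K$, and has expected value at most $k^2/n=o(k)$. Since $\mathrm{OPT}=k$, the algorithm succeeds with probability at most $1/4+o(1)$. ∎
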